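# When the DIRECT Algorithm Converges Fast: A Dichotomy for Generic Interior Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which generic functions with an interior minimum the DIRECT algorithm converges fast. Fix the dimension $d$. Let $f$ be a Lipschitz semialgebraic function, after a generic linear perturbation and rigid motion, with a unique minimizer $z$ in the interior of the unit cube. The directions in which the derivative of $f$ at $z$ vanishes form a subspace, of dimension $b$ say. We run DIRECT with balance parameter zero, subdividing at most one rectangle of each size per round. If $b=0$ or $b=d$, it takes $\Theta(\log\frac1\delta)$ rounds to sample within distance $\delta$ of $z$. In every other case it takes $\delta^{-b/2}$ rounds, up to logarithmic factors, and no choice of the balance parameter improves this exponent.

## 1 Introduction

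The DIRECT algorithm of Jones, Perttunen, and Stuckman [13] minimizes a Lipschitz function using function values only, without knowing the Lipschitz constant. Brise and Gärtner [6] showed that, in fixed dimension, $O(\delta^{-2d})$ evaluations suffice to sample within distance $\delta$ of a minimizer. They remarked that the algorithm usually does far better, and asked for easily checked conditions on $f$ that imply much faster convergence.

We give a condition that is both necessary and sufficient for generic semialgebraic functions with a unique interior minimizer: *$f$ must be differentiable at the minimizer, or increase linearly in every direction from it.* In the remaining cases the minimizer lies in a kinked valley of dimension $0<b<d$. For balance parameter zero, and with at most one subdivision per size and round, the numbers of rounds are as follows.

| Minimum | To reach distance $\delta$ | To reach error $\delta$ in value |
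|---|---|---|
| sharp ($b=0$) or smooth ($b=d$) | $\Theta(\log\frac1\delta)$ | $\Theta(\log\frac1\delta)$ |
| kinked valley ($0<b<d$) | $\delta^{-b/2}$ up to logarithmic factors | between $\delta^{-b/4+o(1)}$ and $\delta^{-(2-b/d)b/4-o(1)}$ |

The main result is the lower bound in the second row. It concerns one fixed function, which is not adapted to the algorithm or to $\delta$, and it holds for all small $\delta$. Its exponent is unaffected by the balance parameter. It applies, for almost every $z$, to a function as simple as

$$f(x)=\big|(x_1-z_1)-\sqrt2\,(x_2-z_2)\big|+|x-z|^2. \tag{1}$$

The cause is the convex hull rule of DIRECT. At certain scales, the rectangle containing $z$ has nearly the worst ratio of value to size that occurs along the valley. It cannot be selected until a large fractal family of rectangles along the valley has been subdivided.

## 2 Basics & DIRECT Algorithm

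We minimize an $L$-Lipschitz function $f$ over $\Delta_d=[0,1]^d$. Throughout, $f$ has a unique minimizer $z$, which lies in the interior. We write $f_{\min}=f(z)$ and $\bar f=f-f_{\min}$. Norms are Euclidean. Constants, including those hidden in $O$, $\Omega$ and $\Theta$, may depend on $f$ and $d$.

DIRECT maintains a partition of $\Delta_d$ into rectangles $R$, with $f$ evaluated at their centers $c_R$. It starts with $\Delta_d$ itself. Put $s_\ell=3^{-\ell}$. A rectangle has *level* $\ell$ and *stage* $p\in\{0,\dots,d-1\}$ if $p$ of its sides have length $s_{\ell+1}$ and the others have length $s_\ell$. Its *radius*, half its diameter, is

$$r_R=s_\ell\, r_p,\qquad r_p=\tfrac12\sqrt{d-8p/9}\in\big[\tfrac12,\tfrac{\sqrt d}{2}\big].$$

The radius decreases strictly in the lexicographic order of $(\ell,p)$.

To subdivide $R$, the algorithm evaluates $f$ at $c_R\pm s_{\ell+1}e_i$ for every long direction $i$. It sorts these directions by the smaller of their two values, best first. It then cuts $R$ into thirds along the first direction, cuts the middle third along the second, and so on.

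**Definition 2.1** ([13]). *Let $f^{(k)}_{\min}$ be the best value found in $k$ rounds, and let $\beta_k\ge0$. A rectangle $R$ is* potentially optimal *in round $k+1$, with* slope *$K>0$, if*

*(i) $f(c_R)-Kr_R\le f(c_{R'})-Kr_{R'}$ for all rectangles $R'$ of the current partition, and*

*(ii) $f(c_R)-Kr_R\le f^{(k)}_{\min}-\beta_k$.*

We call $\beta_k$ the *margin*. The original algorithm uses $\beta_k=\varepsilon|f^{(k)}_{\min}|$, where $\varepsilon\ge0$ is the *balance parameter*. Each round subdivides one potentially optimal rectangle of every radius for which there is one, with ties broken arbitrarily. This is also the convention behind the count in [6].

An *$\ell$-cube* is a cell of the grid $s_\ell\mathbb Z^d$. Let $n(k)$ be the number of evaluations after $k$ rounds. The following facts are immediate from the description.

**Observation 2.2.** *The evaluated points are the centers of the current rectangles. Every rectangle of level $\ell$ descends from an $\ell$-cube, is a union of $(\ell+1)$-cubes, and shares its center with one of them. The way in which an $\ell$-cube is broken into $(\ell+1)$-cubes is determined by the order of the $3^d$ values at their centers, if these are distinct. After $k$ rounds all levels are at most $k$, and hence $k\le n(k)=O(k^2)$.*

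Next we describe the minima that we study. For a subspace $U$, let $\Pi$ and $\pi$ be the orthogonal projections onto $U$ and $U^\perp$.

**Definition 2.3.** *The minimum at $z$ is* regular*, with* valley *$U$ of dimension $b$, if there is a positively homogeneous function $P\ge0$ with zero set $U$ and $P=P\circ\pi$ such that, as $w\to0$,*

*(R1) $\bar f(z+w)=P(w)+o(|\pi w|)+O(|w|^2)$, and*

*(R2) $\bar f(z+w)=\Omega(|w|^2)$.*

Thus $P$ is the directional derivative of $f$ at $z$, and it is $L$-Lipschitz. A smooth minimum with positive definite Hessian has $b=d$, and a sharp minimum has $b=0$. For a maximum of $C^2$ functions, suppose that $m$ of them are active at $z$, with affinely independent gradients, positive multipliers and quadratic growth. Then the minimum is regular with $b=d+1-m$. Section 6 shows that regularity is generic.

From now on the minimum is assumed regular. We have $P(w)=\Theta(|\pi w|)$. Combining (R1) and (R2) near $z$, and using compactness elsewhere, we obtain $c_1,C_1>0$ with

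$$c_1\big(|\pi w|+|w|^2\big)\le\bar f(z+w)\le C_1\big(|\pi w|+|w|^2\big)\qquad(z+w\in\Delta_d). \tag{2}$$

Let $T(\delta)$ be the number of rounds until a point within distance $\delta$ of $z$ has been evaluated. Let $T_{\rm val}(\delta)$ be the number until a point with $\bar f\le\delta$ has been evaluated. Then

$$T\big(\sqrt{\delta/c_1}\big)\le T_{\rm val}(\delta)\le T(\delta/L). \tag{3}$$

If $b<d$, the set $\{P\le t\}\cap U^\perp$ has $(d-b)$-volume proportional to $t^{d-b}$. So for every bounded set $X$, uniformly in $t$,

$$\operatorname{vol}\{w\in X:\ |P(w)-t|\le\eta\}=O(\eta). \tag{4}$$

Finally, we must exclude accidental alignment with the grid. Let $Q=[-\frac12,\frac12]^d$, identified with the torus $\mathbb R^d/\mathbb Z^d$, and let $\mathcal C=\{-\frac13,0,\frac13\}^d$. If $c$ is the center of the $j$-cube containing $x$, we write $x=c+s_j\,\xi_j(x)$ with $\xi_j(x)\in Q$. Modulo $\mathbb Z^d$,

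$$\xi_{j+m}(x)\equiv3^m\xi_j(x),\qquad \xi_j(x+u)\equiv\xi_j(x)+3^ju.$$

**Definition 2.4.** *The minimum is in* general position *if the following conditions hold. For $b\in\{0,d\}$ only (G3) is required.*

*(G1) For every $\tau>(d-b)/b$ we have $|\Pi\nu|=\Omega(|\nu|^{-\tau})$ for all $\nu\in\mathbb Z^d\setminus\{0\}$.*

*(G2) For distinct $a,a'\in\mathcal C$, the set $\{y\in Q: |P(a-y)-P(a'-y)|\le\eta\}$ has volume $O(\sqrt\eta)$.*

*(G3) For every nonempty open $W\subseteq Q$ and all large $i$, there is $j\in[i,\,i+O_W(\log i)]$ with $\xi_j(z)\in W$.*

**Lemma 2.5.** *Almost every $z$ satisfies (G3). If $0<b<d$, then for almost every orthogonal matrix $A$ the pair $(P\circ A,\,A^{-1}U)$ satisfies (G1) and (G2).*

*Proof.* For (G3) it suffices to consider the countably many open ternary cubes $W$. If $W$ has side $s_J$, the events $\xi_{i+lJ}(z)\in W$, $l=0,1,\dots$, are independent and have the same positive probability. The first $O(\log i)$ of them therefore all fail with probability at most $i^{-2}$. Apply the Borel–Cantelli lemma.

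For (G1), a uniform unit vector $\theta$ satisfies $|\Pi\theta|\le t$ with probability $O(t^b)$. Take $t=|\nu|^{-\tau-1}$. These probabilities are summable over $\nu$ when $(\tau+1)b>d$. Apply Borel–Cantelli for each rational $\tau$ in this range, noting that almost surely no $\nu\ne0$ projects to zero.

For (G2), put $l=|a-a'|$ and substitute $w=A(a-y)$. The expected volume is at most the measure of the pairs $(w,\theta)$ with $|w|\le\sqrt d$, $|\theta|=1$ and $|P(w)-P(w+l\theta)|\le\eta$. For $t\in[1,2]$, the map $(t,w,\theta)\mapsto(tw,\,tw+tl\theta)$ is injective, with Jacobian bounded away from zero. By homogeneity it sends these pairs into

$$\{(w,w'):\ |w|,|w'|\le4\sqrt d,\ |P(w)-P(w')|\le2\eta\}.$$

This set has volume $O(\eta)$ by (4), so the expected volume is $O(\eta)$. Markov's inequality and Borel–Cantelli along $\eta=2^{-i}$ give (G2). □

Example (1) satisfies (G1) because $\sqrt2$ is badly approximable. It satisfies (G2) because its linear form takes distinct values on $\mathcal C$.

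## 3 Related Work

Convergence of DIRECT was shown in [13] and studied further by Finkel and Kelley [8], who also proposed a different margin [9]. The worst-case bound quoted above is from [6]. Slow final convergence is a well-known empirical phenomenon; see the survey of Jones and Martins [12].

Munos [15] analyzed the related algorithm SOO through the *near-optimality dimension*, the exponent that counts how many cells of size $\delta$ are $\delta$-optimal. When this exponent is zero he obtained errors $e^{-\Omega(\sqrt n)}$. Al-Dujaili, Suresh, and Sundararajan [1] gave finite-time upper bounds for a framework that includes DIRECT, and Bartlett, Gabillon, and Valko [3] gave a faster relative of SOO. The counting argument in Lemma 4.1 is taken from this line of work. By (2), a kinked valley has near-optimality dimension $b/2$.

The lower bounds in this literature are of two kinds. Minimax bounds, such as Horn's [11], choose the function after the algorithm and the accuracy. Bounds for a fixed function concern algorithms that must *certify* their error. Their cost is governed by $\int(\bar f+\delta)^{-d}$, as shown by Hansen, Jaumard, and Lu [10], Bachoc, Cesari, and Gerchinovitz [2], and Zhao [17]. This integral is $\Theta(\delta^{-b/2})$ for a kinked valley.

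Neither kind applies to DIRECT on a given function. The algorithm certifies nothing and may find the minimizer early, as it does in Remark 5.1. We are not aware of an earlier lower bound showing that the near-optimality dimension is its actual exponent on a generic class of fixed functions.

Two further ingredients are borrowed. Definition 2.3 is modeled on Lewis's partly smooth functions [14], whose genericity was studied by Drusvyatskiy, Ioffe, and Lewis [7]. Lemma 5.4 adapts the method of Peres and Schlag [16] for avoiding small sets along a lacunary sequence.

## 4 Convergence Result

The convex hull rule carries out a best-first search for every convex modulus at once. We need this for moduli of degree at most two.

**Lemma 4.1.** *Let $\omega(r)=\lambda_1r+\lambda_2r^2$, with $\lambda_1,\lambda_2\ge0$ not both zero. Let $s>0$, and suppose that all margins are at most $\omega(s)/2$. Let $N$ be the number of rectangles that can occur in DIRECT and satisfy $r_R\ge s/2$ and $\bar f(c_R)\le\omega(r_R)$. Suppose that $y\in\Delta_d$ satisfies*

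$$\bar f(x)\le\omega(r)/2\qquad\text{whenever } r\ge s \text{ and } |x-y|\le r.$$

*Then after $N$ rounds every rectangle containing $y$ has radius less than $s$.*

*Proof.* Call $R$ *urgent* if $\bar f(c_R)-\omega(r_R)\le-\omega(s)/2$. Since $\omega(s/2)\le\omega(s)/2$, every urgent rectangle is counted in $N$. Every rectangle that contains $y$ and has radius at least $s$ is urgent.

Suppose the partition contains an urgent rectangle. Let $R$ minimize $\bar f(c_R)-\omega(r_R)$, and put $K=\omega'(r_R)$. Convexity gives $\omega(r)\ge\omega(r_R)+K(r-r_R)$ for all $r\ge0$, which implies (i). Taking $r=0$ gives

$$f(c_R)-Kr_R\le f(c_R)-\omega(r_R)\le f_{\min}-\omega(s)/2,$$

which implies (ii). So the next round subdivides a rectangle with the same radius and value as $R$, and this rectangle is urgent.

This can happen at most $N$ times. Hence after at most $N$ rounds there is a moment without urgent rectangles. From then on, all rectangles containing $y$ have radius less than $s$. □

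To bound $N$, note that the centers of level $\ell$ lie in a translate of $s_{\ell+1}\mathbb Z^d$, with at most $2^d$ rectangles per center. By comparing volumes, the number of rectangles of level $\ell$ with $|\pi(c_R-z)|\le X$ and $|\Pi(c_R-z)|\le Y$ is

$$O\big((1+X/s_\ell)^{d-b}(1+Y/s_\ell)^b\big). \tag{5}$$

**Lemma 4.2.** *Let $0<s\le\frac12$, and suppose that all margins are at most $2Ls$. After $O(s^{-b/2})$ rounds if $b>0$, or $O(\log\frac1s)$ rounds if $b=0$, every rectangle containing a point $y$ with $\bar f(y)\le Ls$ has radius less than $s$.*

*Proof.* Apply Lemma 4.1 with $\omega(r)=4Lr$. By (2), a counted rectangle of level $\ell$ satisfies the conditions of (5) with $X=O(s_\ell)$ and $Y=O(\sqrt{s_\ell})$. There are $O(3^{\ell b/2})$ of these. Now sum over the levels with $s_\ell\ge s/\sqrt d$. □

Taking $s=s_j/2$, we get a constant $A_1$ such that, for $\varepsilon=0$ and $b>0$,

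$$\text{after }A_13^{jb/2}\text{ rounds, all rectangles meeting }\{\bar f\le Ls_j/2\}\text{ have level}>j. \tag{6}$$

This is enough to settle the two fast cases.

**Theorem 4.3.** *Suppose the minimum is regular with $b\in\{0,d\}$, and $\varepsilon=0$. Then $T(\delta)$ and $T_{\rm val}(\delta)$ are $O(\log\frac1\delta)$, so $O(\log^2\frac1\delta)$ evaluations suffice. Under (G3), both numbers of rounds are $\Theta(\log\frac1\delta)$. If $b=d$, then moreover $n(k)=\Theta(k^2)$.*

*Proof.* By (3) it suffices to consider $T$. For $b=0$, use Lemma 4.2 with $y=z$ and $s=\delta$.

For $b=d$, let $\sigma\ge0$ and put $\omega(r)=4C_1(\sigma sr+r^2)$. By (2), Lemma 4.1 applies to every $y$ with $|y-z|\le s\sqrt\sigma$. By (2) and (5), level $\ell$ contributes $O(1+(\sigma s/s_\ell)^{d/2})$ to $N$. Hence

$$N=O\big(\log\tfrac1s+\sigma^{d/2}\big).$$

The choice $\sigma=0$, $s=\delta$ gives the upper bound on $T$.

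Still with $b=d$, let $k$ be large and $\kappa>0$ a small constant. Choose $\sigma^{d/2}=\kappa k$ and $s=s_j/2$, where $\kappa k/2\le j\le\kappa k$. Then $N\le k$. So after $k$ rounds the ball of radius $s\sqrt\sigma$ around $z$ is covered by rectangles of level greater than $j$. Consequently $\Omega(k)$ of the $j$-cubes have been subdivided. Summing over $j$ gives $n(k)=\Omega(k^2)$.

For the lower bound on $T$, every point evaluated in $k$ rounds is the center of a $j$-cube for every $j\ge k$. By (G3), some such $j\le k+O(\log k)$ has $|\xi_j(z)|>\frac14$. All evaluated points are then at distance more than $s_j/4$ from $z$. □

For kinked valleys the upper bounds are polynomial. In part (c) below we use Khintchine's flatness theorem [4, Chapter VII]: if a convex body in $\mathbb R^d$ contains no integer point, then for some $\nu\in\mathbb Z^d\setminus\{0\}$ the range of $\langle\nu,\cdot\rangle$ on the body has length at most a constant depending only on $d$.

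**Theorem 4.4.** *Suppose the minimum is regular with $0<b<d$.*

*(a) If all margins are at most $2L\delta$, then $T(\delta)=O(\delta^{-b/2})$.*

*(b) If all margins lie in $[\delta^2,2L\delta]$, these rounds use $O(\delta^{-b/2}\log\frac1\delta)$ evaluations.*

*(c) If $\varepsilon=0$ and (G1) holds, then $T_{\rm val}(\delta)\le\delta^{-(2-b/d)b/4-o(1)}$.*

*Proof.* Part (a) is Lemma 4.2 with $y=z$.

For (b), let $R$ be potentially optimal with slope $K$, and let $R'$ be a largest rectangle. Condition (ii) gives $Kr_R\ge\delta^2$, and condition (i) gives $K(r_{R'}-r_R)\le L\sqrt d$. Thus $r_{R'}/r_R\le1+L\sqrt d/\delta^2$. Each round therefore makes $O(\log\frac1\delta)$ subdivisions.

For (c), fix $\tau>(d-b)/b$. By (2), for a small constant $\kappa$ we have $\bar f\le\delta$ on the convex body

$$B=z+\{w:\ |\Pi w|\le\kappa\sqrt\delta,\ |\pi w|\le\kappa\delta\}.$$

Suppose $B$ contains no center of a $j$-cube. The flatness theorem yields $\nu\ne0$ with

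$$3^j\big(\sqrt\delta\,|\Pi\nu|+\delta|\pi\nu|\big)=O(1).$$

Then $|\nu|=O(s_j/\delta)$ and $|\Pi\nu|=O(s_j/\sqrt\delta)$. By (G1), this forces $3^{j(\tau+1)}\delta^{\tau+1/2}=O(1)$.

Consequently $B$ contains the center $y$ of a $j$-cube for some $j$ with

$$3^j=\Theta\big(\delta^{-(\tau+1/2)/(\tau+1)}\big).$$

For small $\delta$ we have $\bar f(y)\le\delta\le Ls_j/2$. By (6), $y$ has been evaluated after $A_13^{jb/2}$ rounds. Finally, let $\tau+1$ decrease to $d/b$. □

If $f$ has no zero on $\Delta_d$, the original algorithm satisfies the hypothesis of (b) for small $\delta$ when $\varepsilon$ is a small constant multiple of $\delta$.

## 5 Lower Bound

In this section $0<b<d$ and the minimum is in general position. The margins are arbitrary unless stated otherwise, and no constant depends on them.

We begin with a model for a single level. Let $G$ be the set of interior points $y$ of $Q$ that have no coordinate equal to $\pm\frac16$, and for which the numbers $P(a-y)$, $a\in\mathcal C$, are pairwise distinct. It is open, and has full measure by (G2).

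For $y\in G$, subdivide $Q$ as DIRECT would for the objective $x\mapsto P(x-y)$. Keep the piece containing $y$, and repeat until this piece is a cube of side $\frac13$. The rectangles subdivided on the way, starting with $Q$, form the *chain* of $y$. The chain is locally constant on $G$. Define the *critical slope*

$$K^*=\sup_{y\in G}\ \max_{R\text{ in the chain of }y}\ \frac{P(c_R-y)}{r_R}.$$

Since $|c_R-y|\le r_R$, we have $0<K^*\le L$. The model describes DIRECT along a whole stretch of the valley.

**Lemma 5.1.** *For every $\eta>0$ there is an integer $g\ge1$ such that the following holds for all large $j$. Let $y=z+u$ with $u\in U$ and $|u|^2\le s_{j+g}$, and let $c$ be the center of its $j$-cube. Then*

$$\big|\bar f(c+s_ja)-s_jP(a-\xi_j(y))\big|\le\eta s_j/4\qquad(a\in\mathcal C).$$

*Suppose in addition that $\xi_j(y)\in G$ and that the numbers $P(a-\xi_j(y))$ differ pairwise by more than $\eta$. Then the successive rectangles of level $j$ that contain $y$ are the images of the chain of $\xi_j(y)$ under $x\mapsto c+s_jx$.*

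*Proof.* Put $w=c+s_ja-z=u+s_j(a-\xi_j(y))$. Then

$$P(w)=s_jP(a-\xi_j(y)),\qquad|\pi w|\le\sqrt d\,s_j,\qquad|w|^2\le2\cdot3^{-g}s_j+2ds_j^2.$$

So the estimate follows from (R1). Under the additional assumption, the $3^d$ true values are ordered like the model values, and Observation 2.2 applies. □

The next lemma finds scales at which $z$ is badly placed, while a very good value is already known.

**Lemma 5.2.** *For every $\kappa>0$ there are $\gamma>0$ and an infinite set of* critical levels *$h$, with gaps $O(\log h)$ between consecutive ones, such that each critical level has a rectangle $R_h\ni z$ of level $h$ with these properties.*

*(a) Until $R_h$ has been subdivided, every evaluated point has distance at least $\gamma s_h$ from $z$.*

*(b) $R_h$ can be potentially optimal only with slope $K\ge K^*-\kappa$.*

*Proof.* Choose a closed ball $B\subset G\setminus\mathcal C$ on which the chain is constant, and on which one member $R^*$ of the chain satisfies

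$$P(c_{R^*}-y)\ge(K^*-\kappa/2)\,r_{R^*}\qquad(y\in B).$$

Let $\gamma>0$ be less than the distance from $B$ to $\mathcal C$ and to the hyperplanes $x_i=\pm\frac16,\pm\frac12$.

By (G1), no nonzero integer vector is orthogonal to $U$. Kronecker's theorem therefore gives $u\in U$ that is congruent modulo $\mathbb Z^d$ to an interior point of $B$. Choose $m\ge1$ with $3^{-m}u\in\operatorname{int}Q$, and put

$$W=\{x\in\operatorname{int}Q:\ 3^mx\in\operatorname{int}B+\mathbb Z^d,\ \ 3^mP(-x)<\kappa/8\}.$$

This set is open and contains $3^{-m}u$. Call a large $h$ critical if $\xi_{h-m}(z)\in W$. The bound on the gaps is (G3).

For critical $h$ we have $\xi_h(z)\in B$. On $B$ the model values are uniformly separated. So Lemma 5.1, applied to $y=z$, shows that the rectangles of level $h$ containing $z$ follow the chain of $B$. Let $R_h$ be the image of $R^*$.

Until $R_h$ has been subdivided, it lies inside a current rectangle $R$. The open ball of radius $\gamma s_h$ around $z$ lies in the interior of $R_h$, so the only evaluated point it could contain is $c_R$. But $c_R$ is the center of an $(h+1)$-cube, and the ball contains no such center. This proves (a).

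Let $c'$ be the center of the $(h-m)$-cube containing $z$. It has been evaluated by the time $R_h$ exists. Applying Lemma 5.1 at levels $h$ and $h-m$, with arbitrarily small $\eta$, gives

$$f(c_{R_h})-f(c')\ge(K^*-\kappa/2)\,r_{R_h}-\kappa s_h/8-o(s_h)\ge(K^*-\kappa)\,r_{R_h}$$

for large $h$, because $s_h\le2r_{R_h}$. Condition (ii) requires $Kr_{R_h}\ge f(c_{R_h})-f(c')$. This proves (b). □

Now fix a small $\eta>0$. Let $H_\eta$ be the set of $y\in Q$ for which at least one of the following holds:

- some coordinate of $y$ is within $\eta$ of $\pm\frac16$ or $\pm\frac12$;
- $|P(a-y)-P(a'-y)|\le\eta$ for some distinct $a,a'\in\mathcal C$;
- $|P(a-y)-K^*r_p|\le\eta$ for some $a\in\mathcal C$ and some stage $p$.

By (G2) and (4), $\operatorname{vol}H_\eta=O(\sqrt\eta)$. If $y\notin H_\eta$, then $y\in G$. Moreover, the definition of $K^*$ and the third item give

$$P(c_R-y)<K^*r_R-\eta\qquad\text{for all }R\text{ in the chain of }y. \tag{7}$$

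We call a point $x$ *good at level $j$* if $\xi_j(x)\notin H_\eta$. Take the critical levels from Lemma 5.2 with $\kappa=\eta/(2\sqrt d)$, and let $k_h$ be the round in which $R_h$ is subdivided. If there is no such round, the lower bounds below are trivial.

**Lemma 5.3.** *There is an integer $g$ such that the following holds for all large critical $h$. Let $y=z+u$ with $u\in U$ and $|u|^2\le s_h$. Suppose $y$ is good at a level $j$ with $h/2\le j\le h-g$. Then at the start of round $k_h$, the point $y$ does not lie in a rectangle of level $j$.*

*Proof.* Take $g$ from Lemma 5.1, enlarged so that $2L\sqrt d\,3^{-g}\le\eta$. Suppose $y$ lies in a current rectangle $R$ of level $j$. Lemma 5.1 and (7) give

$$\bar f(c_R)\le K^*r_R-\tfrac34\eta s_j.$$

On the other hand, $R_h$ satisfies (i) with some $K\ge K^*-\kappa$, and $r_R>r_{R_h}$. Therefore

$$\bar f(c_R)\ge K(r_R-r_{R_h})\ge K^*r_R-\kappa r_R-Lr_{R_h}\ge K^*r_R-\tfrac12\eta s_j.$$

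This is a contradiction. □

It remains to show that many points of the valley are good at many consecutive levels. We first need an equidistribution estimate.

Work on the torus. Let $\psi$ be the indicator of the $2\eta$-neighborhood of $H_\eta$, convolved with a standard smooth mollifier of radius $\eta$. Then $0\le\psi\le1$, and $\psi=1$ within distance $\eta$ of $H_\eta$. Since $P$ is $L$-Lipschitz, $\psi$ vanishes outside $H_{(6L+4)\eta}$. Hence, with constants independent of $\eta$,

$$\int\psi=O(\sqrt\eta),\qquad|\hat\psi(\nu)|=O\big((\eta|\nu|)^{-2d-1}\big).$$

Identify $U$ isometrically with $\mathbb R^b$, and write $|D|$ for the $b$-volume of $D\subset U$. A *tile of order $i$* is a half-open cell of the grid $s_i\mathbb Z^b$ in $U$.

Over a cube of side $S$ in $U$, the character $u\mapsto\exp(2\pi\mathrm i\langle\nu,u\rangle)$ has average $O(1/(S|\Pi\nu|))$. By (G1) this is $O(|\nu|^d/S)$. Summing the Fourier series, the average of $u\mapsto\psi(x+u)$ over such a cube is

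$$O\big(\sqrt\eta+\eta^{-2d-1}/S\big),$$

uniformly in $x$.

Let $t$ be the least integer with $\sqrt d\,s_t\le\eta$, and put $q=(2d+2)t$ and $M=t+q$. Write $a_j(D)$ for the average of $\psi(\xi_j(z+u))$ over $u\in D$. The estimates above give a number $\alpha=O(\sqrt\eta)$ with $\int\psi\le\alpha$ and

$$a_j(D)\le\alpha\qquad\text{for every tile }D\text{ of order at most }j-q. \tag{8}$$

Since $M=O(\log\frac1\eta)$, we may take $\eta$ so small that $M\alpha\le\frac18$.

**Lemma 5.4.** *Let $D$ be a tile of order at most $i+t$ such that $\sum_{j=i}^{i+M-1}a_j(D)\le\frac14$. For every $j\ge i$, the set of $u\in D$ for which $z+u$ is good at all levels $i,\dots,j$ has volume at least $\frac34(1-4\alpha)^{j-i}|D|$.*

*Proof.* Let $B_j$ be the union of the tiles of order $j+t$ in $D$ that contain some $u$ for which $z+u$ is not good at level $j$. These tiles have diameter at most $\eta s_j$, so $\psi(\xi_j(z+u))=1$ on $B_j$. Put

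$$S_j=D\setminus(B_i\cup\dots\cup B_j).$$

This is a union of tiles of order $j+t$, and its points are good at levels $i,\dots,j$. The hypothesis gives $|S_j|\ge\frac34|D|$ for $j<i+M$.

We show by induction that $|S_j|\ge(1-4\alpha)|S_{j-1}|$ for $j\ge i+M$. The set $S_{j-M}$ is a union of tiles of order $j-q$. So (8) gives

$$|B_j\cap S_{j-1}|\le\alpha|S_{j-M}|.$$

The initial estimate and the induction hypothesis give

$$|S_{j-1}|\ge\tfrac34(1-4\alpha)^M|S_{j-M}|\ge\tfrac14|S_{j-M}|.$$

Hence $|B_j\cap S_{j-1}|\le4\alpha|S_{j-1}|$, which completes the induction. □

We can now prove the main result.

**Theorem 5.5.** *Suppose the minimum is regular with $0<b<d$, and in general position.*

*(a) For arbitrary margins,*
$$T(\delta)\ge\delta^{-b/2+o(1)}\qquad\text{and}\qquad T_{\rm val}(\delta)\ge\delta^{-b/4+o(1)}.$$
*The $o(1)$ terms do not depend on the margins. The same bounds hold for the numbers of evaluations.*

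*(b) For $\varepsilon=0$ we have $T(\delta)\ge\delta^{-b/2}/\log^{O(1)}\frac1\delta$ for all small $\delta$. Moreover, $T(\delta)=\Omega(\delta^{-b/2})$ along a sequence $\delta\to0$.*

*Proof.* Fix $\eta$; from here on constants may depend on it. Let $h$ be a large critical level.

*Counting subdivisions.* Let $h/2\le i\le h-g$. Suppose that a tile $D$ satisfies the hypotheses of Lemma 5.4, and also the following condition.

$(\ast)$ Every $u\in D$ has $|u|^2\le s_h$. If $z+u$ is good at level $i$, then at the start of round $k_h$ it lies in a rectangle of level at least $i$.

Consider $u\in D$ such that $z+u$ is good at all levels $i,\dots,h-g$. By $(\ast)$ and Lemma 5.3, its rectangle at the start of round $k_h$ has level greater than $h-g$. So its $(h-g)$-cube has already been subdivided.

Each $(h-g)$-cube meets $z+U$ in a set of $b$-volume $O(s_h^b)$. Each round subdivides at most one such cube, as they all have the same radius. Lemma 5.4 therefore gives

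$$k_h=\Omega\big((1-4\alpha)^{h-i}\,|D|\,3^{bh}\big). \tag{9}$$

*Proof of (a).* We use the tile $D=[0,s_{i+t})^b$ for a suitable $i$. For this tile, the sum in Lemma 5.4 equals $\Phi(\xi_i(z))$, where

$$\Phi(x)=\sum_{l=0}^{M-1}\ \operatorname*{average}_{u\in[0,s_t)^b}\ \psi\big(3^l(x+u)\big).$$

The function $\Phi$ is continuous on the torus and has mean $M\int\psi\le\frac18$. So $\{\Phi<\frac14\}$ is open and nonempty. By (G3), it contains $\xi_i(z)$ for some $i\in[h/2,\,h/2+O(\log h)]$.

We check $(\ast)$. For $u\in D$ we have $|u|\le\eta s_i$, and hence $|u|^2\le s_h$. If $z+u$ is good at level $i$, it is more than $\eta s_i$ away from the boundary of its $i$-cube. So this is also the $i$-cube of $z$. That cube is an ancestor of $R_h$, and has been created before round $k_h$.

Thus (9) applies and yields

$$k_h\ge3^{bh/2}\,(1-4\alpha)^h\,h^{-O(1)}. \tag{10}$$

Given $\delta$, take the largest critical $h$ with $\gamma s_h>\delta$. By Lemma 5.2,

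$$T(\delta)\ge k_h,\qquad 3^h\ge\delta^{-1}/\log^{O(1)}\tfrac1\delta. \tag{11}$$

Since $\alpha\to0$ as $\eta\to0$, inequalities (10) and (11) prove the bound on $T$. The bound on $T_{\rm val}$ follows from (3), and the statement about evaluations from $n(k)\ge k$.

*Proof of (b).* Fix $\eta$ so that $1-4\alpha\ge3^{-1/20}$, and enlarge $g$ so that $3^g\ge2C_1/L$. Let $i$ be the largest integer satisfying

$$i\le h-g\qquad\text{and}\qquad A_13^{ib/2}\le k_h-1.$$

By (10), $i\ge3h/4$ for large $h$.

Let $D$ be the tile of order $\lceil h/2\rceil+d$ that contains the origin. For large $h$ its order is at most $i-q$, so (8) shows that Lemma 5.4 applies. For $u\in D$ we have $|u|^2\le s_h$, and (2) gives

$$\bar f(z+u)\le C_1s_h\le Ls_i/2.$$

So $(\ast)$ follows from (6). Now (9) reads

$$k_h=\Omega\big((1-4\alpha)^{h-i}\,3^{bh/2}\big). \tag{12}$$

If $i<h-g$, the maximality of $i$ gives $k_h=O(3^{ib/2})$. Comparing with (12),

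$$\big((1-4\alpha)3^{b/2}\big)^{h-i}=O(1).$$

The base exceeds $1$, so $h-i=O(1)$. This also holds if $i=h-g$.

Thus (12) gives $k_h=\Omega(3^{bh/2})$ for all large critical $h$. The first assertion follows from (11), and the second by taking $\delta=\gamma s_h/2$. □

Together with Theorem 4.4(b), this also determines the best exponent for the number of *evaluations* needed to reach distance $\delta$, when the margins may be tuned. It is exactly $b/2$.

**Remark 5.1.** General position cannot be dropped. In the plane, take
$$f(x)=|x_1-z_1|+|x-z|^2,$$
with $\varepsilon=0$ and $z$ chosen so that no ties occur. This is a sum of increasing functions of the $|x_i-z_i|$, so among all $j$-cubes the one containing $z$ has the best center.

We claim that the rectangle containing $z$ always has the best value. If it does, it is subdivided, and all other subdivided rectangles are larger. If it is an $\ell$-cube, the larger rectangles produce only centers of $\ell$-cubes, and the piece containing $z$ receives the best of the five centers. If it has level $\ell$ and stage $1$, the piece containing $z$ is an $(\ell+1)$-cube, and all evaluated points are centers of $(\ell+1)$-cubes. The claim follows by induction.

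Hence $T(\delta)=O(\log\frac1\delta)$, although $b=1$. Turning the kink as in (1) raises this to $\delta^{-1/2}$, up to logarithmic factors. Separable test functions can thus hide the slowdown completely.

## 6 Generic Functions

It remains to show that regular minima are the generic ones. We use the following consequence of a theorem of Bianchi, Hachem, and Schechtman [5, Theorem 1].

Let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz and semialgebraic. Then $\mathbb R^d$ can be partitioned into finitely many semialgebraic $C^2$ manifolds, on each of which $F$ is $C^2$, with the following property. If $y$ lies in the manifold $X$, and $\Pi$ is the projection onto the tangent space $T_yX$, then

$$|\Pi\nabla F(x)-\nabla_XF(y)|=O(|x-y|) \tag{13}$$

as $x\to y$ through points outside $X$ at which $F$ is differentiable. Here $\nabla_X$ is the gradient along $X$.

**Lemma 6.1.** *Let $F$ be locally Lipschitz and semialgebraic. For almost every $\zeta\in\mathbb R^d$, all local minima of $F_\zeta=F-\langle\zeta,\cdot\rangle$ are regular, and there are at most countably many.*

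*Proof.* We start with (R2). For a closed ball $B$ with rational center and radius, the function $\varphi(\zeta)=-\min_BF_\zeta$ is convex. By Alexandrov's theorem it has a second-order expansion at almost every $\zeta$.

At such a $\zeta$, the minimizer of $F_\zeta$ over $B$ is unique and equals $y=\nabla\varphi(\zeta)$. There is also $C>0$ with $\varphi(\zeta+v)\le\varphi(\zeta)+\langle y,v\rangle+C|v|^2$ for small $v$. For $x\in B$ this gives

$$F_\zeta(x)-F_\zeta(y)\ge\langle v,x-y\rangle-C|v|^2.$$

Taking $v=(x-y)/(2C)$ gives quadratic growth near $y$. Every local minimizer minimizes over some such ball that contains it in its interior. This proves (R2) and countability.

Next let $y\in X$ be a local minimizer, and put $U=T_yX$. If $\dim X=d$, then (R1) holds with $P=0$ by Taylor's theorem. Otherwise $X$ is a null set. Since $\nabla_XF(y)=\Pi\zeta$, estimate (13) gives $|\Pi\nabla F_\zeta(x)|=O(|x-y|)$ for almost all $x$ near $y$. Integrating along almost all segments parallel to $U$, and using continuity, we get

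$$F_\zeta(y+w)=F_\zeta(y+\pi w)+O(|w|^2).$$

A Lipschitz semialgebraic function has one-sided directional derivatives, uniformly in the direction. So $P=F_\zeta'(y;\cdot)\ge0$ satisfies $P=P\circ\pi$ and (R1).

It remains to make $P$ positive outside $U$. Write $\zeta=\nabla_XF(y)+v$ with $v\in U^\perp$. Since $P\ge0$, the vector $v$ belongs to the convex set

$$D_y=\{v\in U^\perp:\ \langle v,w\rangle\le F'(y;w)\text{ for all }w\in U^\perp\}.$$

If $v$ lies in the interior of $D_y$ within $U^\perp$, then $P>0$ on $U^\perp\setminus\{0\}$.

The pairs $(y,v)$ with $v\in\partial D_y$ form a semialgebraic subset of the normal bundle of $X$, which is a $d$-dimensional manifold. Every fiber of this subset is null, being the boundary of a convex set, so the subset itself is null. Its image under the $C^1$ map $(y,v)\mapsto\nabla_XF(y)+v$ is therefore null as well. We exclude these $\zeta$ for each of the finitely many $X$. □

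**Theorem 6.2.** *Let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz and semialgebraic. For almost every $\zeta$, and then for almost every orthogonal $A$ and $x_0\in\mathbb R^d$, the following holds.*

*Suppose that $f(x)=F_\zeta(Ax+x_0)$ has a unique minimizer $z$ on $\Delta_d$, and that $z$ is an interior point. Then $\{w:f'(z;w)=0\}$ is a subspace; let $b$ be its dimension. Run DIRECT with $\varepsilon=0$, and let $e(n)$ be the error in function value after $n$ evaluations.*

*(a) If $b\in\{0,d\}$, then $T(\delta)=\Theta(\log\frac1\delta)$ and $e(n)=e^{-\Omega(\sqrt n)}$.*

*(b) If $0<b<d$, then*
$$\frac{\delta^{-b/2}}{\log^{O(1)}(1/\delta)}\le T(\delta)=O(\delta^{-b/2})\qquad\text{and}\qquad e(n)\ge n^{-4/b-o(1)}.$$
*The bound on $e(n)$ holds for every choice of margins.*

*Proof.* Take $\zeta$ as in Lemma 6.1. An interior minimizer of $f$ has the form $z=A^{-1}(y-x_0)$, where $y$ is one of the countably many local minimizers of $F_\zeta$. It is therefore regular.

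Apply Lemma 2.5 to each such $y$. For almost every $(A,x_0)$, every one of these points that lies in $\Delta_d$ is in general position. The assertions now follow from Theorems 4.3, 4.4 and 5.5, together with $k\le n(k)=O(k^2)$. □

## 7 Conclusion

For generic semialgebraic functions with a unique interior minimizer, the directional derivative at the minimizer decides whether DIRECT with balance parameter zero converges fast. Smooth and sharp minima are approached in logarithmically many rounds. At all other minima the dimension of the valley gives the exact exponent for the sampling distance, and tuning the balance parameter cannot improve it. For a generic maximum of smooth functions, this means fast convergence exactly when one or $d+1$ of them are active.

Some questions remain open. In the slow case we have not determined the exponent for the error in function value. Our two bounds on it differ by the factor $2-b/d$, which is $1+1/d$ for a single kink. For $\varepsilon=0$, we know the number of evaluations in that case only to lie between the number of rounds and its square. Finally, we have not treated minimizers on the boundary of the cube. There the faces are aligned with the grid, so general position fails and a different argument is needed.
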